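# Distributed ADMM with Changing Update Orders and Bounded Delays: An Exact Convergence Criterion for the Damped Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed Alternating Direction Method of Multipliers (ADMM) when the update order and the bounded delays of states and multipliers may change arbitrarily within a given set of patterns. To a periodic schedule we attach one number, the speed at which the method drifts on a scalar linear cost. The method is damped by a large proximal weight and a small dual step, chosen from the graph and the delay bound alone. We prove that it converges under all schedules, for all closed proper convex costs with a saddle point, if and only if all these speeds are equal. The ergodic rate is then $O(1/k)$.

Equality of the speeds is necessary for every constant tuning, damped or not. Hence no constant, cost-independent tuning tolerates switching between two orders that differ on an edge, or between sequential and parallel rounds. Failure already occurs for convex quadratic costs in the plane. In contrast, the damped method tolerates every schedule with bounded delays when the variable is scalar. It does so in every dimension once each agent subtracts the total age of the states it reads from its proximal weight.

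## I. Introduction

Estimation in sensor networks and learning from scattered data both ask $n$ agents to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where only agent $i$ knows $f_i$. ADMM [2] suits this task because it handles nonsmooth convex costs with constant parameters that need no knowledge of the costs.

The sequential ADMM of Wei and Ozdaglar [3] updates the agents in a fixed order, so each agent waits for its predecessors. Liu, Guo, Wang and Wu [1] remove this waiting through modified parallel updates, which they analyze for $d=1$. Proximal Jacobi ADMM [4] and Xu's hybrid method [5] are other ways to relax the order. In all of these methods, the iterate that each agent reads from each neighbor is prescribed once and for all. In a real network it depends on which computation or message finishes first.

Existing guarantees for changing information patterns typically use random activation [6]–[8], smooth costs with cost-dependent parameters [9], or a projection step with global inner products [10]. Li, Liu, Wu and Fu [11] pose convergence under arbitrary block sequences as a challenge and approach it through switched systems. Wang, Yin and Zeng [12, Section 4.2] show that alternating the order can make standard two-block ADMM diverge. This leaves open whether the usual remedies, proximal terms [4] or a small dual step [13], restore convergence. The issue differs from the fixed-order divergence of multi-block ADMM in [14]: for problem (1), every fixed pattern can be made convergent.

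This paper determines which changes of pattern the damped method tolerates. Throughout, the graph is connected, every agent updates once per round, delays are bounded, and the costs are closed, proper and convex with a saddle point.

1) **An exact criterion.** With sufficient damping, a set of patterns is safe for all costs and all schedules exactly when all its periodic schedules have the same speed on one scalar linear test problem (Theorem 2). Necessity holds for every constant tuning (Theorem 1).

2) **The order cannot be left free.** If all messages arrive by the end of their round, the criterion is an explicit subspace condition (Theorem 4). No constant, cost-independent tuning tolerates two sequential orders that differ on an edge, or a mixture of sequential and parallel rounds (Corollary 1).

3) **Scalar problems, and a local repair.** With sufficient damping, every schedule is tolerated when $d=1$. For arbitrary $d$, the same holds after an adjustment of the proximal weights in which older data call for a smaller weight (Theorem 3).

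The divergence mechanism is classical parametric resonance [15, §25]. The convergence proof uses convexity in the manner of the Popov and Zames–Falb multipliers [16], and compares an arbitrary run with the run on the test problem.

Section II states the problem and Section III the algorithm. Section IV contains the analysis, Section V gives an example, and Section VI concludes.

*Notation:* Inner products and norms are Euclidean or Frobenius, and $\mathbf 1$ is the all-ones vector. For a vector or matrix $y$, $\bar y$ is the average of its first $n$ rows, written as a column. For a sequence, $\Delta y^k=y^k-y^{k-1}$, and $\|y\|_q$ is the $\ell^q$ norm of $(\|y^k\|)$ over the indices under discussion.

## II. Problem Statement

### A. The consensus problem

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and $m$ edges, and let $N_i$ be the set of neighbors of $i$. The incidence matrix $A\in\mathbb R^{m\times n}$ has entries $1$ and $-1$ in columns $i$ and $j$ of the row of the edge $i<j$. Put $L=A^{\rm T}A$. With the local states $x_i$ as the rows of $x\in\mathbb R^{n\times d}$, problem (1) becomes

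$$\min\ F(x)=\sum_i f_i(x_i)\quad\text{subject to}\quad Ax=0. \tag{2}$$

The multiplier $\lambda\in\mathbb R^{m\times d}$ has rows $\lambda_{ij}$, $i<j$. We set $\lambda_{ji}=-\lambda_{ij}$, so that $(A^{\rm T}\lambda)_i=\sum_{j\in N_i}\lambda_{ij}$.

**Assumption 1.** The functions $f_i:\mathbb R^d\to(-\infty,\infty]$ are closed, proper and convex.

**Assumption 2.** There is a saddle point $(x^*,\lambda^*)$, that is, $Ax^*=0$ and $(A^{\rm T}\lambda^*)_i\in\partial f_i(x_i^*)$ for all $i$.

### B. Patterns and schedules

Fix a delay bound $D\ge1$. A *pattern* assigns to each ordered pair of neighbors $(i,j)$ a state age $\tau_{ij}$ and a multiplier age $\sigma_{ij}$, both in $\{0,\dots,D\}$. The value $\tau_{ij}=0$ means that $i$ reads the state computed by $j$ in the current round. The arcs $j\to i$ with $\tau_{ij}=0$ must therefore form an acyclic graph.

A pattern with all $\sigma_{ij}=0$ is *sequential* if $\tau_{ij}+\tau_{ji}=1$ on every edge, and *parallel* if all $\tau_{ij}=1$. A *schedule* is an infinite sequence of patterns. A *word* is a nonempty finite sequence of patterns.

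## III. Distributed ADMM under a Schedule

A *tuning* consists of constants $\rho>0$, $\gamma>0$ and $p_i\ge0$.

**Algorithm 1.** Start from any history $(x^k,\lambda^k)$, $-D\le k\le0$. In round $k\ge0$, with the ages of that round's pattern, compute

$$x_i^{k+1}=\arg\min_{y}\Big\{f_i(y)-\sum_{j\in N_i}\langle\lambda_{ij}^{k-\sigma_{ij}},y\rangle+\frac\rho2\sum_{j\in N_i}\|y-x_j^{k+1-\tau_{ij}}\|^2+\frac{\rho p_i}2\|y-x_i^k\|^2\Big\}, \tag{3}$$

$$\lambda_{ij}^{k+1}=\lambda_{ij}^k-\gamma\rho\,(x_i^{k+1}-x_j^{k+1}). \tag{4}$$

A fixed sequential pattern with $p_i=0$ and $\gamma=1$ gives the method of [3]. The parallel pattern gives proximal Jacobi ADMM [4] for (2).

The *damped tuning of level $p$* has $p_i=p$, $\gamma=1/p$ and any $\rho>0$. Its *compensated* version uses, in each round, the weights

$$p_i=p-\sum_{j\in N_i}\tau_{ij}. \tag{5}$$

**Definition 1.** A nonempty set $\mathcal S$ of patterns is *safe* for a tuning if $(x^k,\lambda^k)$ converges to a saddle point for every $d$, all costs satisfying Assumptions 1 and 2, every initial history, and every schedule drawn from $\mathcal S$.

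**Definition 2.** The *test problem* has $d=1$ and $f_i(x)=-\rho x$ for all $i$. Run Algorithm 1 on it from the zero history, repeating a word $\mathbf s$ periodically. The *speed* of the word is $c(\mathbf s)=\lim_k\bar x^k/k$, when the limit exists.

**Remark 1.** Both ends of an edge can keep a copy of its multiplier and advance it by (4) as states arrive. A link that delivers late but loses nothing corresponds to $\sigma_{ij}=\max\{\tau_{ij}-1,0\}$. Agents could enforce a fixed pattern by holding every message until it has age $D$. Our question is what happens when they use data as it comes.

## IV. Convergence Analysis

Dividing the costs and multipliers by $\rho$, we take $\rho=1$. Then (3) says that some $g_i^{k+1}\in\partial f_i(x_i^{k+1})$ satisfies

$$g_i^{k+1}-\sum_{j\in N_i}\lambda_{ij}^{k-\sigma_{ij}}+\sum_{j\in N_i}(x_i^{k+1}-x_j^{k+1-\tau_{ij}})+p_i(x_i^{k+1}-x_i^k)=0. \tag{6}$$

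Write

$$z=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad \mathbf u=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad z_\perp=z-\mathbf u\bar z^{\rm T},\qquad x_\perp=x-\mathbf 1\bar x^{\rm T}.$$

Let $\mathcal X=\mathbb R^n\times\operatorname{range}A$ and $\mathcal X_\perp=\mathbf 1^\perp\times\operatorname{range}A$. If the columns of the initial history lie in $\mathcal X$, so do those of all iterates.

### A. A necessary condition for every tuning

Call a word *stable* if, under its periodic repetition, every scalar run in $\mathcal X$ with zero costs converges to a multiple of $\mathbf u$. We write this limit as $\pi(Z)\mathbf u$, where $Z$ is the initial history and $\pi$ is a linear functional depending on the word.

**Lemma 1.** A stable word of length $l$ has a speed $c$. For scalar costs $f_i(x)=g_ix$ and histories in $\mathcal X$:

- one application of the word changes $\pi$ by $-lc\bar g$;
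- some history is translated by exactly $-lc\bar g\,\mathbf u$;
- every run under the periodic repetition satisfies $x^k/k\to-c\bar g\,\mathbf 1$.

*Proof.* The word acts on histories by an affine map $Z\mapsto\Phi Z+Gg$. Adding $\mathbf u$ to every entry of the history adds $\mathbf u$ to the whole run. By stability, $\pi\Phi=\pi$ and $\Phi$ has spectral radius less than one on $\ker\pi$. Hence the component of the history in $\ker\pi$ tends to a fixed point, while $\pi$ changes by $\pi(Gg)$ in each period.

If $\bar g=0$, then $g=A^{\rm T}\lambda$ for some $\lambda\in\operatorname{range}A$. The constant history $(0,\lambda)$ is then fixed, so $\pi(Gg)=0$. Thus $\pi(Gg)=-lc\bar g$ for some constant $c$, and the claims follow. ∎

For a single pattern $s$, the test problem has a run with $x^k=ck\mathbf 1$ and constant $\lambda$. Indeed, (6) becomes $(A^{\rm T}\lambda)_i=c(p_i+\sum_j\tau_{ij})-1$, which is solvable when the right sides sum to zero. So a stable one-pattern word has speed

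$$c(s)=\frac{n}{\sum_i p_i+\sum_i\sum_{j\in N_i}\tau_{ij}}. \tag{7}$$

The next lemma is a standard consequence of perturbation theory [17, Chapter II].

**Lemma 2.** Let the matrix $\Phi(\theta)$ be analytic near $0$, with $\Phi(0)^j\to P$. For $t>0$,

$$\lim_{\theta\downarrow0}\Phi(\theta)^{\lfloor t/\theta\rfloor}=\exp\big(tP\Phi'(0)P\big)P.$$

*Proof.* On $\operatorname{range}P\oplus\ker P$ we have $\Phi(0)=I\oplus S$, where $S$ has spectral radius less than one. Let $P(\theta)$ be the spectral projection for the eigenvalues near $1$. Conjugation by $P(\theta)P+(I-P(\theta))(I-P)=I+O(\theta)$ turns $\Phi(\theta)$ into

$$\big(I+\theta P\Phi'(0)P+O(\theta^2)\big)\oplus\big(S+O(\theta)\big).$$

Taking powers proves the claim. ∎

**Theorem 1.** Fix any tuning.

(a) Suppose that two stable words have different speeds. Then there are positive definite quadratic costs on $\mathbb R^2$, and a periodic schedule made of copies of these words, for which the iterates are unbounded from almost every initial history.

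(b) Suppose that every run converges to a saddle point under every periodic schedule from $\mathcal S$, for all costs $\frac12x^{\rm T}H_ix$ on $\mathbb R^2$ with $H_i\succeq0$. Then all words over $\mathcal S$ are stable and have the same speed.

*Proof.* Zero costs give stability in (b), so (b) follows from (a).

For (a), choose $a\in\mathbb R^n$ with $\|Aa\|^2=n$. First let $f_i$ be the indicator of the line spanned by $(1,\theta a_i)$. A stable word of length $l$ and speed $c$ acts on histories with columns in $\mathcal X$ by a matrix $\Phi(\theta)$, analytic in $\theta$.

At $\theta=0$ the two coordinates decouple. The first has zero costs. In the second, the states are set to zero and the multiplier does not move. Hence $\Phi(0)^j$ tends to a projection $P$ onto the constant histories

$$x=(u\mathbf 1,\ 0),\qquad\lambda=(0,\ \nu),\qquad u\in\mathbb R,\ \nu\in\operatorname{range}A.$$

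The projection takes $u$ to be the value of $\pi$ on the first coordinate, and $\nu$ to be the latest multiplier of the second coordinate.

Apply the word once, with small $\theta$, to such a constant history. All iterates stay within $O(\theta)$ of it. The second coordinate of each new $x_i$ is $\theta a_iu+O(\theta^2)$, so $\nu$ changes by $-l\gamma\theta uAa+O(\theta^2)$.

By (6), the second coordinate of $g_i$ is $(A^{\rm T}\nu)_i+O(\theta)$. Since $g_i$ is orthogonal to the line, its first coordinate is $-\theta a_i(A^{\rm T}\nu)_i+O(\theta^2)$. By Lemma 1, $u$ changes by $lc\theta\langle Aa,\nu\rangle/n+O(\theta^2)$.

Thus $P\Phi'(0)P$ preserves the plane of constant histories with $\nu=yAa$. This plane does not depend on the word. By Lemma 2, the map of $\lfloor t/(l\theta)\rfloor$ repetitions has a limit as $\theta\downarrow0$. On the plane, the limit is the time-$t$ flow of

$$\dot u=cy,\qquad\dot y=-\gamma u. \tag{8}$$

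Let the two speeds be $c_1<c_2$, and follow their flows for times $t_1$ and $t_2$ in turn.

- If $c_1>0$, take a quarter period of each. Then $(1,0)\mapsto(0,-\sqrt{\gamma/c_1})\mapsto(-\sqrt{c_2/c_1},0)$.
- If $c_1=0$, take a quarter period of the second flow and $t_1$ large. The product has trace $-t_1\sqrt{\gamma c_2}$.
- If $c_1<0$, the first flow is hyperbolic. Take $t_2$ small.

In each case the product has an eigenvalue of modulus greater than one. By continuity, so does the map of the corresponding concatenated word for small $\theta>0$.

Finally, replace each indicator by the quadratic form with curvature $\epsilon$ along the line and $1/\epsilon$ across it. As $\epsilon\downarrow0$, the linear maps in (3) tend to those for the indicators. The unstable eigenvalue therefore persists for small $\epsilon$. ∎

### B. Sufficiency for the damped method

Now use the damped tuning or its compensated version, and put $\alpha=1/p$. The letter $C$ denotes constants depending only on $\mathcal G$ and $D$. We take $p$ large in terms of $\mathcal G$ and $D$.

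Let $v^k=z^{k+1}-z^k$ and $w^k=x^{k+1}-x^k$. Equations (4) and (6) become

$$p\,v^k+Kz^{k+1}+B(g^{k+1}+e^k)=0,\qquad K=\begin{pmatrix}L&-A^{\rm T}\\A&0\end{pmatrix},\quad B=\begin{pmatrix}I\\0\end{pmatrix}, \tag{9}$$

where

$$e_i^k=(p_i-p)w_i^k+\sum_{j\in N_i}\big(x_j^{k+1}-x_j^{k+1-\tau_{ij}}+\lambda_{ij}^{k+1}-\lambda_{ij}^{k-\sigma_{ij}}\big).$$

Thus $e^k=\sum_{r=0}^DE_{k,r}v^{k-r}$, for matrices $E_{k,r}$ that depend only on the pattern of round $k$ and satisfy $\|E_{k,r}\|\le C$. We shall use

$$K\mathbf u=0,\qquad\overline{Kz}=0,\qquad\langle z,Kz\rangle=\|Ax\|^2,\qquad\|x_\perp\|\le C\|Ax\|.$$

**Lemma 3.** Suppose that sequences in $\mathcal X_\perp$ satisfy $(I+\alpha K)y^k=y^{k-1}+a^k+\Delta b^k$ for $k_0\le k\le N$. Then, for $q\in\{1,\infty\}$,

$$\|y\|_q\le C\Big(p\|a\|_q+\|b\|_q+p^{1/q}\big(\|y^{k_0-1}\|+\|b^{k_0-1}\|\big)\Big).$$

*Proof.* The singular value decomposition of $A$ splits $K$ on $\mathcal X_\perp$ into blocks $\begin{pmatrix}\varsigma^2&-\varsigma\\ \varsigma&0\end{pmatrix}$ with $\varsigma>0$. Their eigenvalues have positive real part. So in a suitable inner product, $\langle y,Ky\rangle_*\ge c_0\|y\|_*^2$ with $c_0>0$. Hence $\|(I+\alpha K)^{-j}\|\le C(1+c_0\alpha)^{-j}$ on $\mathcal X_\perp$, and these norms sum to at most $Cp$.

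The sequence $y-b$ satisfies the same recursion with the single input $a^k-\alpha Kb^k$. Solving that recursion gives the bound. ∎

For a given schedule, let $\psi^k\in\mathcal X$ be $p$ times the run on the test problem from the zero history. Put $\phi^k=\psi^{k+1}-\psi^k$ and $\mu^k=\sum_rE_{k,r}\phi^{k-r}$. By (9),

$$\phi^k+\alpha K\psi^{k+1}+\alpha B\mu^k=\mathbf u\qquad(k\ge0). \tag{10}$$

**Lemma 4.** For large $p$ and every schedule, the following hold.

(a) $\|\psi_\perp^k\|\le C$ and $\|\phi^k-\mathbf u\|\le C\alpha$ for all $k\ge0$.

(b) A scalar zero-cost run in $\mathcal X$ with $\|z_\perp^0\|,\|v^{-1}\|,\dots,\|v^{-D}\|\le\Gamma$ converges to a multiple of $\mathbf u$, and $|\bar z^k-\bar z^0|\le C\alpha\Gamma$.

(c) For the uncompensated weights, every word is stable. If $\mathbf s$ consists of the first $k$ patterns of the schedule, then $|\bar\psi^k-kp\,c(\mathbf s)|\le C\alpha$.

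*Proof.* (a) On a finite horizon, Lemma 3 applied to the $\mathcal X_\perp$ part of (10) gives $\max_k\|\psi_\perp^{k+1}\|\le C\|\phi\|_\infty$. Then (10) gives $\|\phi-\mathbf u\|_\infty\le C\alpha\|\phi\|_\infty$. Both claims follow for small $\alpha$.

(b) On a finite horizon, Lemma 3 gives $\sum_k\|z_\perp^{k+1}\|\le Cp\Gamma+C\|e\|_1$. By (9), $\|v\|_1\le C\Gamma+C\alpha\|e\|_1$. Also $\|e\|_1\le C\|v\|_1+C\Gamma$. Hence $\|e\|_1\le C\Gamma$, uniformly in the horizon. So $z_\perp^k\to0$, and $\bar v^k=-\alpha\bar e^k$ gives the rest.

(c) Stability follows from (b). Let $Y(\mathbf s)$ be the value of $\bar\psi$ at the end of the word $\mathbf s$. Take the test run for a concatenation $\mathbf s\mathbf s'$ from the moment $\mathbf s'$ starts, and subtract the test run for $\mathbf s'$. The difference is a zero-cost run, with $\Gamma\le C$ by (a). Thus

$$|Y(\mathbf s\mathbf s')-Y(\mathbf s)-Y(\mathbf s')|\le C\alpha.$$

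It follows that $|Y(\mathbf s^j)/j-Y(\mathbf s)|\le C\alpha$. Let $j\to\infty$. ∎

The central estimate transfers information from the test run to all convex problems.

**Lemma 5.** There are $p_*$ and $\epsilon_0>0$, depending only on $\mathcal G$ and $D$, with the following property. Let $p\ge p_*$ and let Assumptions 1 and 2 hold. Suppose that $d=1$, or that the schedule satisfies

$$|\bar\psi^k-\kappa k|\le\epsilon_0\quad\text{for all }k\ge0 \tag{11}$$

for some $\kappa$. Then $z^k$ converges to a saddle point, and $\hat x^k=\frac1k\sum_{j=1}^kx^j$ satisfies

$$|F(\hat x^k)-F(x^*)|+\|A\hat x^k\|=O(1/k). \tag{12}$$

*Proof.* Take any saddle point whose multiplier has the same component in $\ker A^{\rm T}$ as $\lambda^0$. Translate it to the origin and replace $f_i$ by

$$f_i(x_i^*+\cdot)-f_i(x_i^*)-\langle(A^{\rm T}\lambda^*)_i,\cdot\rangle.$$

This preserves (9). Now $f_i\ge f_i(0)=0$, the columns of $z^k$ lie in $\mathcal X$ for $k\ge0$, and $\ell^k=\sum_i\langle g_i^k,x_i^k\rangle$ is a sum of nonnegative terms.

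Fix $2D\le k_0\le N$. Sums and sequence norms run over $k_0\le k\le N$. Define

$$\Theta=\max_{k_0-2D\le k\le k_0}\|z^k\|^2,\qquad Q=p^3\Theta+p\|z^{N+1}\|^2+\sum\big(p\|v^k\|^2+\|Ax^{k+1}\|^2+\ell^{k+1}\big).$$

We shall prove $Q\le4p^3\Theta$. By (9), $\|g^{k_0}\|\le Cp\sqrt\Theta$. Consequently, all terms below that come from indices before $k_0$ are at most $Cp\Theta\le C\alpha^2Q$, and we absorb them in the bounds. The definition of $Q$ gives

$$\|v\|_2^2+\|e\|_2^2\le C\alpha Q,\qquad\sum\|x_\perp^{k+1}\|^2\le CQ. \tag{13}$$

*Step 1: increments.* Put $h^k=g^{k+1}-g^k$, so that $\langle h_i^k,w_i^k\rangle\ge0$. Differencing (9) gives

$$p\,\Delta v^k+Kv^k+B(h^k+\Delta e^k)=0. \tag{14}$$

Take the inner product with $v^k$ and sum by parts:

$$\begin{aligned}&\frac p2\|v^N\|^2+\sum\Big(\frac p2\|\Delta v^k\|^2+\|Aw^k\|^2+\langle h^k,w^k\rangle\Big)\\&\quad=\frac p2\|v^{k_0-1}\|^2+\langle e^{k_0-1},w^{k_0-1}\rangle-\langle e^N,w^N\rangle+\sum\langle e^{k-1},\Delta w^k\rangle.\end{aligned}$$

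Young's inequality and (13) yield

$$p\|\Delta v\|_2^2+\|Aw\|_2^2+\sum\langle h^k,w^k\rangle\le C\alpha^2Q. \tag{15}$$

From (14), and from $\lambda^{k+1}-\lambda^k=-\alpha Ax^{k+1}$, we then get

$$\|h\|_2^2\le C\alpha Q,\qquad\|v_\perp\|_2^2\le C\alpha^2Q. \tag{16}$$

*Step 2: a scalar recursion.* Define

$$\omega^k=v^k\bar x^{k+1}\in\mathcal X,\qquad\eta^k=e^k\bar x^{k+1}\in\mathbb R^n,\qquad q_i^k=\langle g_i^{k+1},x_i^{k+1}\rangle-f_i(x_i^{k+1}).$$

Convexity and $f_i\ge f_i(0)=0$ give $0\le q_i^k\le\langle g_i^{k+1},x_i^{k+1}\rangle$, so $\|q\|_1\le Q$. Convexity also gives

$$\langle h_i^k,x_i^{k+1}\rangle-\Delta q_i^k=f_i(x_i^{k+1})-f_i(x_i^k)-\langle g_i^k,w_i^k\rangle\in[0,\langle h_i^k,w_i^k\rangle].$$

Replace $x_i^{k+1}$ by $\bar x^{k+1}$ in the first inner product. By (13), (15), (16) and the Cauchy–Schwarz inequality,

$$\sum\|h^k\bar x^{k+1}-\Delta q^k\|\le C\sqrt\alpha\,Q.$$

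Multiplying (14) on the right by $\alpha\bar x^{k+1}$ gives

$$(I+\alpha K)\omega^k=\omega^{k-1}-\alpha B\Delta(\eta+q)^k+\delta^k\mathbf u+\varepsilon^k, \tag{17}$$

where

$$\delta^k=\langle\bar w^{k-1},\bar w^k\rangle,\qquad\varepsilon^k=v_\perp^{k-1}\bar w^k+\alpha B\big(e^{k-1}\bar w^k-h^k\bar x^{k+1}+\Delta q^k\big).$$

The preceding bounds show that $\|\delta\|_1\le C\alpha Q$ and $\|\varepsilon\|_1\le C\alpha^{3/2}Q$.

Put $\beta^k=\bar\omega^k+\alpha\bar\eta^k$. Averaging (17) gives $\Delta\beta^k=-\alpha\Delta\bar q^k+\delta^k+\bar\varepsilon^k$. Therefore

$$\|\Delta\beta\|_1+|\beta^N|\le C\alpha Q. \tag{18}$$

*Step 3: comparison with the test run.* Equation (10) implies

$$\bar\phi^k+\alpha\bar\mu^k=1,\qquad(I+\alpha K)\phi^k=\phi^{k-1}-\alpha B\Delta\mu^k.$$

Let $\zeta^k=\omega^k-\beta^k\phi^k$ and $\chi^k=\eta^k-\beta^k\mu^k$. Then $\bar\zeta^k=-\alpha\bar\chi^k$, and (17) becomes

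$$(I+\alpha K)\zeta^k=\zeta^{k-1}-\alpha B\Delta(\chi+q)^k+\delta^k\mathbf u+\varepsilon^k-\Delta\beta^k\big(\phi^{k-1}+\alpha B\mu^{k-1}\big).$$

Project onto $\mathcal X_\perp$. The term $\delta^k\mathbf u$ disappears, and by Lemma 4(a) the last bracket has a projection of norm at most $C\alpha$. Lemma 3 and (18), together with $\bar\zeta=-\alpha\bar\chi$, give

$$\|\zeta\|_1\le C\sqrt\alpha\,Q+C\alpha\|\chi\|_1.$$

On the other hand,

$$\chi^k=\sum_{r=0}^DE_{k,r}\Big[\zeta^{k-r}+(\beta^{k-r}-\beta^k)\phi^{k-r}+v^{k-r}(\bar x^{k+1}-\bar x^{k+1-r})\Big].$$

So $\|\chi\|_1\le C\|\zeta\|_1+C\alpha Q$. For small $\alpha$, these inequalities give $\|\chi\|_1\le C\sqrt\alpha\,Q$. With $J=\sum\bar\eta^k$, it follows that

$$\Big|J-\sum\beta^k\bar\mu^k\Big|\le C\sqrt\alpha\,Q. \tag{19}$$

*Step 4: bounding $J$.* We claim that

$$|J|\le C(\epsilon_0+\sqrt\alpha)\,Q. \tag{20}$$

Suppose first that (11) holds. Write $\bar\mu^k=p(1-\kappa)+p(\kappa-\bar\phi^k)$. Since $\kappa$ is the limit of the averages of $\bar\phi^k$, Lemma 4(a) gives $|p(1-\kappa)|\le C$. The partial sums of $\kappa-\bar\phi^k$ are at most $2\epsilon_0$ in absolute value. Summation by parts and (18) therefore give

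$$\Big|p\sum\beta^k(\kappa-\bar\phi^k)\Big|\le C\epsilon_0Q.$$

Moreover,

$$\sum\beta^k=\frac12\Big(\|\bar x^{N+1}\|^2-\|\bar x^{k_0}\|^2+\sum\|\bar w^k\|^2\Big)+\alpha J,$$

which has absolute value at most $C\alpha Q+\alpha|J|$. Substitute these bounds in (19) and absorb $C\alpha|J|$ to obtain (20).

Suppose instead that $d=1$. Averaging (9) shows that

$$\beta^k=(\bar w^k+\alpha\bar e^k)\bar x^{k+1}=-\alpha\bar g^{k+1}\bar x^{k+1}.$$

If $|\bar x^{k+1}|>2\|x_\perp^{k+1}\|$, then $0<\bar x^{k+1}/x_i^{k+1}\le2$ for every $i$, and so $|\beta^k|\le2\alpha\ell^{k+1}$. Otherwise $|\beta^k|\le C\|x_\perp^{k+1}\|(\|v^k\|+\|e^k\|)$. By (13), $\|\beta\|_1\le C\sqrt\alpha\,Q$. Since $|\bar\mu^k|\le C$, (19) again gives (20).

*Step 5: energy.* Take the inner product of (9) with $z^{k+1}$ and sum:

$$\frac p2\big(\|z^{N+1}\|^2-\|z^{k_0}\|^2\big)+\sum\Big(\frac p2\|v^k\|^2+\|Ax^{k+1}\|^2+\ell^{k+1}\Big)=-nJ-\sum\langle x_\perp^{k+1},e^k\rangle.$$

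By (13) and (20), $Q\le2p^3\Theta+C(\epsilon_0+\sqrt\alpha)Q$. Choosing $\epsilon_0$ small and $p_*$ large gives $Q\le4p^3\Theta$ for all $N$.

Hence $z^k$ is bounded, and $v^k$ and $e^k$ tend to zero. By (9) and closedness of the subdifferentials, every cluster point is a saddle point. Its multiplier has the same component in $\ker A^{\rm T}$ as $\lambda^0$. Apply the estimate again, centered at a cluster point, with $k_0$ running through a subsequence converging to it. Then $\Theta\to0$, so the whole sequence converges.

Finally, the translated costs satisfy $0\le\sum_if_i(x_i^k)\le\ell^k$, and $\ell^k$ is summable. In the original variables, Jensen's inequality gives

$$0\le F(\hat x^k)-F(x^*)-\langle\lambda^*,A\hat x^k\rangle=O(1/k).$$

Since $A\hat x^k=p(\lambda^0-\lambda^k)/k$, this proves (12). ∎

The main result now follows.

**Theorem 2.** There is $p_0=p_0(\mathcal G,D)$ such that the following holds for every damped tuning of level $p\ge p_0$. Every word has a speed, and a set $\mathcal S$ of patterns is safe **if and only if all words over $\mathcal S$ have the same speed**. In that case every run covered by Definition 1 also satisfies (12).

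*Proof.* Speeds exist by Lemmas 1 and 4(c). Necessity is Theorem 1(b). If all speeds equal $c$, then Lemma 4(c) gives $|\bar\psi^k-pck|\le C\alpha$ for every schedule from $\mathcal S$. For large $p$ this implies (11), and Lemma 5 applies. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and use the damped tuning of level $p\ge p_0(\mathcal G,D)$, with $p_0$ enlarged if necessary. The iterates converge to a saddle point and satisfy (12) in each of the following cases.

(a) The variable is scalar, and the schedule is arbitrary.

(b) The compensated weights (5) are used, and $d$ and the schedule are arbitrary.

(c) For each $i$, the sum $\sum_{j\in N_i}\tau_{ij}$ is the same in all rounds. The dimension and the multiplier ages are arbitrary.

(d) The schedule has period $T$, the level satisfies $p\ge p_0T$, and $d$ is arbitrary.

*Proof.* Part (a) is contained in Lemma 5.

For (b), the weights (5) give $\sum_rE_{k,r}\mathbf u=0$, so $k\mathbf u$ solves (10). Thus $\psi^k-k\mathbf u$ is a zero-cost run. Lemma 4(b) gives $|\bar\psi^k-k|\le C\alpha$, and Lemma 5 applies.

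For (c), the run used to derive (7) is common to all patterns of the schedule. By Lemma 1, all words over these patterns have the same speed. Apply Theorem 2.

For (d), let $\kappa$ be $p$ times the speed of one period. Lemma 4(c) gives $|\bar\psi^k-\kappa k|\le C\alpha$ at multiples of $T$. By Lemma 4(a), the error is at most $C\alpha T$ at all other times. So (11) holds. ∎

**Remark 2.** Scalar analyses are often extended to vectors by a Kronecker product, as in [1, Remark 1]. That step is invalid for changing patterns. Every schedule converges for $d=1$ in Theorem 3(a), while Theorem 1 and (7) give divergence for $d=2$ with the same tuning.

### C. An explicit criterion for races within a round

Assume in this subsection that all $\sigma_{ij}=0$ and all $\tau_{ij}\in\{0,1\}$. Every message then arrives by the end of its round, and only $z^k$ matters in the history. The tuning is again arbitrary.

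For a pattern $s$, let $R_s$ have entry $1$ at each pair of neighbors $(i,j)$ with $\tau_{ij}=0$, and entry $0$ elsewhere. Put

$$M_s=\operatorname{diag}(p_i+|N_i|)-R_s.$$

Acyclicity implies that $M_s$ is invertible and that $\mathbf 1^{\rm T}M_s\mathbf 1>0$. With $\xi^k=\mathbf 1+A^{\rm T}\lambda^k-Lx^k$, a round with pattern $s$ on the test problem reads

$$M_s(x^{k+1}-x^k)=\xi^k,\qquad\xi^{k+1}=\xi^k+Lx^k-(1+\gamma)Lx^{k+1},\qquad\mathbf 1^{\rm T}\xi^k=n. \tag{21}$$

**Theorem 4.** Let $\mathcal S$ consist of such patterns, and suppose that all its words are stable. They have the same speed if and only if there is a subspace $W\subseteq\mathbb R^n$ containing $\mathbf 1$ such that

$$LW\subseteq M_sW=M_tW,\qquad\mathbf 1^{\rm T}(M_s-M_t)W=\{0\}\qquad\text{for all }s,t\in\mathcal S. \tag{22}$$

In particular, (22) characterizes safety for damped tunings of level $p\ge p_0$.

*Proof.* Fix $t\in\mathcal S$, and let $c=n/(\mathbf 1^{\rm T}M_t\mathbf 1)$ be its speed. Let $z_*\in\mathcal X$ be the state with $x=0$ and $\xi=cM_t\mathbf 1$. Pattern $t$ translates $z_*$ by $c\mathbf u$. Put $\Lambda(z)=\mathbf 1^{\rm T}M_tx$. Pattern $t$ increases $\Lambda$ by $n$ on the test problem and conserves it for zero costs.

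Suppose that (22) holds, and start from $z_*$. By (21) and induction, $x^k\in W$ and $\xi^k\in M_tW$ under every schedule. Therefore $\Lambda(z^k)=nk$. By Lemma 1, every word has speed $c$.

Conversely, suppose that every word has speed $c$. We first show that

$$\Lambda(z^k)=nk\quad\text{along every test run from }z_*. \tag{23}$$

Let $\mathbf s$ have length $l$, and let $\Psi$ be its affine map on the test problem. By Lemma 1, the word $\mathbf s t^N$ translates some state $z_N$ by $c(l+N)\mathbf u$. We may normalize $\Lambda(z_N)=0$. The last $N$ rounds add $nN$ to $\Lambda$, so $\Lambda(\Psi z_N)=nl$. If $\Phi_t$ is the zero-cost map of $t$, then

$$z_N-z_*=\Phi_t^N\big(\Psi z_N-z_*-cl\,\mathbf u\big).$$

The vector in parentheses lies in $\ker\Lambda$, where $\Phi_t^N\to0$ by stability. Thus $\|z_N-z_*\|\le o(1)(1+\|z_N-z_*\|)$, and $z_N\to z_*$. This proves (23).

Let $W$ and $U$ be the spans of all vectors $x^k$ and $\xi^k$, respectively, that can be reached from $z_*$. Then $\mathbf 1\in W$. Any run can be continued by any pattern, so $M_s^{-1}U\subseteq W$ for all $s$. Induction in (21) gives $LW\subseteq U\cap\mathbf 1^\perp$. Since $\ker L=\mathbb R\mathbf 1$ and $U\not\subseteq\mathbf 1^\perp$, this implies $\dim W\le\dim U$. Hence $M_sW=U$ for all $s$.

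Finally, (23) gives $\mathbf 1^{\rm T}M_tM_s^{-1}\xi=n=\mathbf 1^{\rm T}\xi$ for every reachable $\xi$. By linearity, $\mathbf 1^{\rm T}(M_t-M_s)W=\{0\}$. ∎

**Remark 3.** The choice $W=\mathbb R\mathbf 1$ in (22) means that each agent always reads the same number of fresh states. The choice $W=\mathbb R^n$ means that each agent's fresh state is always read by the same number of neighbors.

**Corollary 1.** Fix any connected graph with $n\ge2$ and any tuning. A set of patterns is unsafe if it contains either

(a) two patterns with different total ages $\sum_i\sum_{j\in N_i}\tau_{ij}$, such as a sequential pattern and the parallel pattern; or

(b) two different sequential patterns.

In (a), all ages up to $D$ are allowed. In both cases convergence fails for some convex quadratic costs on $\mathbb R^2$ under a periodic schedule. The costs and the period may depend on the tuning.

*Proof.* Suppose that no such failure occurs. By Theorem 1(b), all words over the two patterns are stable and have the same speed. In case (a) this contradicts (7).

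In case (b), let $s,t$ be the two patterns and take $W$ from Theorem 4. Both $R_s+R_s^{\rm T}$ and $R_t+R_t^{\rm T}$ equal the adjacency matrix, so $M_s-M_t$ is skew-symmetric. The vector $b=(M_s-M_t)\mathbf 1$ lies in $M_sW\cap\mathbf 1^\perp$, which equals $LW$ by dimension. Write $b=Lw$ with $w\in W$. Then

$$0=\mathbf 1^{\rm T}(M_s-M_t)w=-b^{\rm T}w=-w^{\rm T}Lw,$$

so $b=0$.

The two orientations therefore have the same in-degrees. The edges on which they differ, oriented as in $s$, form a nonempty directed graph with equal in-degree and out-degree at every node. Such a graph contains a directed cycle, contradicting the acyclicity of $s$. ∎

## V. An Example

Take two agents with $\rho=\gamma=1$ and $p_1=p_2=0$, which is classical two-block ADMM. Let $s$ update agent 1 first, and let $t$ update agent 2 first. On the test problem the updates are

$$x_1\leftarrow x_2+1+\lambda,\qquad x_2\leftarrow x_1+1-\lambda,\qquad\lambda\leftarrow\lambda-x_1+x_2.$$

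Pattern $s$ sends $(x_1,x_2,\lambda)=(0,0,1)$ to $(2,2,1)$. The word $tss$ gives

$$(0,0,1)\mapsto(2,0,-1)\mapsto(0,2,1)\mapsto(4,4,1).$$

With zero costs, two consecutive rounds of $s$ reach a saddle point, so both words are stable. Their speeds are $2$ and $4/3$.

Now apply the method to the two nearly parallel lines in the proof of Theorem 1. Use $tss$ for a quarter of an oscillation, then $s$ for the next quarter, and repeat. As the angle between the lines tends to zero, one eigenvalue of the period map tends to $-\sqrt{3/2}$. For a small angle the iterates therefore grow exponentially from almost every starting point, although either fixed order converges.

## VI. Conclusion

Under bounded delays, sufficiently damped distributed ADMM converges on all convex problems with a saddle point, and under all schedules from a given set, exactly when the schedule cannot change its speed on a scalar linear cost. This explains why the order of the sequential method cannot be left free. It also separates scalar from vector problems and leads to the local rule (5).

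We have not optimized $p_0(\mathcal G,D)$, and sufficiency is proved only for the damped tunings. The smallest sufficient damping and the case of unbounded delays are not settled here.
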